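# The Optimal Size of Multilevel CNNs for Parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiß, Gühring and Eigel showed that multilevel convolutional neural networks (CNNs) with $O(\log^2(1/h))$ weights solve the parametric diffusion equation to accuracy $h$ on a mesh of width $h$. We determine how far this bound can be lowered for networks built from plain, strided and transposed convolutions with arbitrary skip connections. For Hölder continuous coefficients in dimension $d\ge2$, the least number of weights for accuracy $h^s$ has the exact order $\log^{2-1/d}(1/h)$. In the plane this is $\log^{3/2}(1/h)$.

The lower bound holds for every continuous activation function, one fixed affine family of coefficients and the right-hand side $f\equiv1$. It is attained, with the smooth activations of the original work, by a network that emulates a fast multipole method. We also prove that a single UNet of any width and depth needs at least order $\log^{2-1/(d+1)}(1/h)$ weights, and is therefore never optimal.

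## 1 Introduction

Deep learning is widely used to build surrogates for partial differential equations (PDEs) whose data depend on many parameters. The usual test case in uncertainty quantification is

$$-\operatorname{div}\big(\kappa(\mathbf y,\cdot)\nabla u\big)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{1}$$

Heiß, Gühring and Eigel (2023), HGE below, pass the nodal values of $\kappa$ on a mesh of width $h=2^{-L}$ to a composition of UNets. By emulating multigrid V-cycles, they prove that $O(L\log(1/\varepsilon))$ weights suffice for accuracy $\varepsilon$, regardless of the number of parameters. For $\varepsilon=h$, both of their architectures obtain the bound $O(L^2)$. The size of the receptive field gives a lower bound of order only $L$.

The optimal order lies strictly between these bounds. A small cube influences its surroundings through about $L^{d-1}$ harmonic modes above the error level. A CNN that spends $W$ weights near the resolution of the cube can move only $O(W^d)$ numbers out of it. Hence $W\gtrsim L^{1-1/d}$, and this cost recurs on a fixed fraction of all levels.

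Our contributions are the following.

- *Lower bound:* Every multilevel CNN of accuracy $h^s$ has $\Omega(L^{2-1/d})$ weights (Theorem 3). In particular, 2 is the best exponent that is valid in all dimensions.
- *Matching construction:* For Hölder continuous coefficients, $O(L^{2-1/d})$ weights suffice (Theorem 4).
- *Separation of architectures:* A single UNet needs $\Omega(L^{2-1/(d+1)})$ weights (Theorem 3). In the plane this is $L^{5/3}$, against the optimum $L^{3/2}$.

### 1.1 Related Work

The link between CNNs and multigrid was developed by He and Xu (2019). Schütte and Eigel (2024) extend the analysis of HGE to adaptive meshes, with bounds that again contain the product of the number of levels and $\log(1/\varepsilon)$. Kovachki, Lanthaler and Mishra (2021) and Hanrahan (2026) emulate Laplace-preconditioned iterations using global layers. Lanthaler and Stuart (2023) and Schaeffer (2026) prove lower bounds by ranging over classes of operators or equations. We know of no published superlogarithmic bound for CNNs that solve the fixed problem (1).

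The closest precedent for our lower bound is the work of Miller and Stout (1987) on the pyramid computer, where moving $n$ items takes time about $\sqrt n$. We count weights instead of time, so the costs of different levels add up. Counting real-valued messages goes back to Abelson (1980), and our use of the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli (1989). The bound for single UNets uses the exponential solutions of Calderón (1980).

The construction emulates the fast multipole method of Greengard and Rokhlin (1987). A lattice version is due to Gillman and Martinsson (2014), and networks of this form were proposed by Fan et al. (2019). Storing one translation matrix would already exceed our budget, so the network has to generate the matrices itself. For this we combine address permutations (Nassimi and Sahni, 1980) with the evaluation of sums on enlarged arrays (Pratt and Stockmeyer, 1976). Variable coefficients are handled by a scaled Poisson solver (Concus and Golub, 1973) inside a multigrid iteration of the second kind (Hackbusch, 1985).

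### 1.2 Outline

Section 2 states the problem, and Section 3 introduces multipole expansions on the lattice. Section 4 defines the networks. The results are presented in Section 5 and discussed in Section 6. All proofs are in the appendix.

## 2 Problem setting

Let $d\ge2$, $D=(0,1)^d$ and $V=H_0^1(D)$, with norm $\|v\|_V=\|\nabla v\|_{L^2}$ and dual norm $\|\cdot\|_*$. For points, $|\cdot|$ is the maximum norm. We write $u(\kappa)\in V$ for the weak solution of (1). Given $0<\alpha\le1$ and $\Lambda\ge2$, let

$$\mathcal K(\alpha,\Lambda)=\{\kappa:\ \Lambda^{-1}\le\kappa\le\Lambda,\ \ |\kappa(x)-\kappa(x')|\le\Lambda|x-x'|^\alpha\}.$$

### 2.1 Discretization

For $\ell\ge0$ let $\Omega_\ell=2^{-\ell}\mathbb Z^d\cap\overline D$. Let $V_\ell\subset V$ be the P1 space on the Kuhn triangulation with these nodes, which for $d=2$ is the mesh of HGE. Let $\kappa_\ell$ be the nodal interpolant of $\kappa$, and define $A_\ell:V_\ell\to V_\ell'$ by $\langle A_\ell v,\varphi\rangle=\int\kappa_\ell\nabla v\cdot\nabla\varphi$.

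**Problem 2.1.** Given the nodal values $\boldsymbol\kappa$ of $\kappa$ on $\Omega_L$ and the load vector $\mathbf f$, approximate $v_L(\kappa)=A_L^{-1}f$.

We use two standard estimates, both based on $H^2$ regularity in convex domains (Ciarlet, 1978; Grisvard, 1985). For $f\equiv1$ and $\kappa\in\mathcal K(1,2)$,

$$\|u(\kappa)-v_L(\kappa)\|_V\le Ch. \tag{2}$$

The $V$-orthogonal projection $R_\ell$ onto $V_\ell$ satisfies

$$\|w-R_\ell w\|_{L^2}\le C2^{-\ell}\|w-R_\ell w\|_V\qquad(w\in V). \tag{3}$$

## 3 A primer on lattice multipole expansions

Let $\delta_i^2$ be the second central difference in direction $i$ on $\mathbb Z^d$, and let $\Delta_{\mathbb Z}=\sum_i\delta_i^2$. For $a\ge0$ put

$$\phi_a(t)=\binom{t+\lfloor(a-1)/2\rfloor}{a},$$

and put $\phi_a=0$ for $a<0$. The zeros of $\phi_a$ are the first $a$ terms of $0,1,-1,2,-2,\dots$. Let $c_a(u)$ be the $a$-th forward difference of $u$ at $-\lfloor a/2\rfloor$. For a multi-index $\mu$ of order $|\mu|_1$, define $\phi_\mu$ and $c_\mu$ as tensor products. Newton's interpolation formula and Pascal's rule give

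$$u=\sum_\mu c_\mu(u)\phi_\mu,\qquad \delta_i^2\phi_\mu=\phi_{\mu-2\mathbf e_i},\qquad c_\mu(\delta_i^2u)=c_{\mu+2\mathbf e_i}(u). \tag{4}$$

The sum is finite at every lattice point.

For $n\ge3$ let $\mathcal H$ be the space of polynomials $P$ of degree less than $n$ for which $\Delta_{\mathbb Z}P$ is constant. It is invariant under lattice translations and under $z\mapsto-z$. By (4), such a $P$ is determined by $c_*(P):=\Delta_{\mathbb Z}P(0)$ and by the $c_\mu(P)$ with $\mu_d\le1$ and $|\mu|_1<n$. The basis dual to these functionals is

$$H_*=\phi_2(z_d),\qquad H_\mu=\sum_{\nu\in\mathbb N_0^{d-1}}(-1)^{|\nu|_1}\frac{|\nu|_1!}{\nu!}\,\phi_{\mu'-2\nu}(z')\,\phi_{\mu_d+2|\nu|_1}(z_d), \tag{5}$$

where primes omit the last coordinate. Indeed, (4) gives $\Delta_{\mathbb Z}H_*=1$ and $\Delta_{\mathbb Z}H_\mu=0$. In particular, $\dim\mathcal H\le2n^{d-1}+1$.

With $N=2^L$, the periodic Green's function is

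$$G(z)=(2N)^{-d}\sum_{0\ne k\in(\mathbb Z/2N)^d}\frac{e^{\mathrm i\pi k\cdot z/N}}{\lambda_k},\qquad\lambda_k=4\sum_i\sin^2\frac{\pi k_i}{2N}\ge\frac4{N^2}.$$

It satisfies $|G|\le N^2$, and $\Delta_{\mathbb Z}G=(2N)^{-d}$ outside $2N\mathbb Z^d$. A multipole method replaces $G$ on well-separated boxes by an element of $\mathcal H$.

## 4 Multilevel neural networks

**Definition 1.** A *multilevel CNN* $\Psi$ with activation $\varrho$ is a sequence of channels $z_t:\Omega_{\ell(t)}\to\mathbb R$. The inputs $\boldsymbol\kappa,\mathbf f$ and the output are on level $L$. Each channel other than an input has the form

$$z_t=\varrho_t\Big(\beta_t+\sum_{e:\,s\to t}K_e*z_s\Big),\qquad\varrho_t\in\{\varrho,\mathrm{id}\}.$$

The sum runs over a possibly empty set of *edges* with $s<t$ and $|\ell(s)-\ell(t)|\le1$. With $j(e)=\max\{\ell(s),\ell(t)\}$,

$$(K_e*z_s)(x)=\sum_{|m|\le r_e}K_e[m]\,z_s(x+2^{-j(e)}m),$$

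where $z_s$ is zero off its grid. The number of weights $M(\Psi)$ is the number of biases plus $\sum_e(2r_e+1)^d$.

An edge is a plain, strided or transposed convolution according as $\ell(t)-\ell(s)$ is $0$, $-1$ or $1$. These are the three convolutions of HGE (Appendix C.2), with boundary nodes included. Kernel radii, channel numbers and skip connections are unrestricted, and levels above $L$ are allowed. We identify the output with the element of $V_L$ that has the same interior nodal values.

**Definition 2.** A multilevel CNN is a *single UNet* if no directed path contains a transposed convolution and, later, a strided one.

## 5 Theoretical analysis

We begin with the lower bounds. They hold for an affine parametric problem and already for the $L^2$ error.

**Theorem 3.** *Let $k\ge1$ and $f\equiv1$. There are $c>0$ and $a_1,a_2,\ldots\in C_c^\infty(D)$ with $\sum_i\|a_i\|_{C^k}\le1/2$ such that the following holds for $\kappa(\mathbf y)=1+\sum_iy_ia_i$. Let $\Psi$ be a multilevel CNN with continuous activation and*

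$$\|\Psi(\boldsymbol\kappa(\mathbf y),\mathbf f)-v_L(\kappa(\mathbf y))\|_{L^2}\le\varepsilon\qquad\text{for all }\mathbf y\in[-1,1]^{\mathbb N}.$$

*If $\lambda:=\log_2(1/(\varepsilon+h))\ge1/c$, then*

1. *$M(\Psi)\ge c\,\lambda^{2-1/d}$;*
2. *$M(\Psi)\ge c\,\lambda^{2-1/(d+1)}$ if $\Psi$ is a single UNet.*

The first bound is attained under the assumption on the activation made in HGE.

**Theorem 4.** *Let $\varrho$ be $C^3$ near a point at which $\varrho''\ne0$, and let $s>0$. There is $C=C(d,\alpha,\Lambda,s)$ such that for every $L\ge1$ some multilevel CNN $\Psi$ satisfies*

1. *$\|\Psi(\boldsymbol\kappa,\mathbf f)-v_L(\kappa)\|_V\le h^s$ for all $\kappa\in\mathcal K(\alpha,\Lambda)$ and $\|f\|_*\le1$;*
2. *$M(\Psi)\le CL^{2-1/d}$.*

*All kernels have radius at most one, and the finest level used is $L+O(\log L)$.*

The coefficients of Theorem 3 belong to every class $\mathcal K(\alpha,\Lambda)$. This gives the following consequence.

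**Corollary 5.** *Let $\varrho$ be continuous and as in Theorem 4. Let $f\equiv1$ and $s>0$. As $h\to0$, the least number of weights with which a multilevel CNN solves Problem 2.1 to accuracy $h^s$ in $V$, uniformly on $\mathcal K(\alpha,\Lambda)$, is*

$$\Theta\big(\log^{2-1/d}(1/h)\big).$$

*No single UNet attains this order.*

**Remark 6.** The proof of Theorem 3 charges only $r_e+1$ for an edge. It allows each pixel to be any continuous, position-dependent function of the pixels it reads. It therefore covers ReLU, separable kernels and grids without boundary nodes, as well as local pooling if its edges are counted. It does not cover dilated kernels whose zeros are free, operations that rearrange the grid, global layers, or repeated layers counted only once.

**Remark 7.** The network of Theorem 4 solves a bounded number of problems on the finest level and increasingly many on coarser ones. The ML-Net of HGE allocates its UNets in the same way, although our network is not an ML-Net. As in HGE, the weights are unbounded real numbers and arithmetic is exact.

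## 6 Conclusion

For Hölder continuous coefficients, the weight bound of HGE can be improved by the factor $\log^{1/d}(1/h)$ and by no more. Reaching the optimum requires going up and down the grid hierarchy more than once.

HGE state their bound for all uniformly elliptic coefficients. For discontinuous ones, such as those of the cookie problem, we do not improve their upper bound. On the full uniformly elliptic class the optimal exponent thus remains between $2-1/d$ and $2$. A matching construction for ReLU, and lower bounds for the mean-square error, also remain open.

## Appendix A. Proofs for the results of Section 5

### A.1 Mathematical notation

The constants $C,c>0$ may change from line to line. They depend only on $d,k$ in the lower bounds and on $d,\alpha,\Lambda,s$ in the upper bound. The $C^k$ norm is the sum of the sup norms of all derivatives up to order $k$. We set $x_0=(1/3,\dots,1/3)$ and $Q_\rho=\{x:|x-x_0|\le\rho\}$. A *pixel* is a channel together with a point of its grid.

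### A.2 CNNs: information flow

For a multilevel CNN and $0\le J<L$ put

$$w_j=\sum_{e:\,j(e)=j}(r_e+1),\qquad W_J=1+\sum_jw_j2^{-|j-J|}.$$

Then $\sum_jw_j\le M(\Psi)$. The input $\mathbf f$ is fixed in this subsection.

**Lemma 8.** *Let $\rho$ be the power of two with $W_J2^{-J}\le\rho<2W_J2^{-J}$, and let $g$ be supported in $Q_\rho$.*

1. *There is a set $\mathcal S$ of at most $CW_J^d$ pixels, independent of $g$, with the following property. If the inputs $1\pm g$ give equal values on $\mathcal S$, then their outputs agree at all nodes outside $Q_{2\rho}$.*
2. *For a single UNet there is a set $\mathcal S'$ of at most $CW_J^{d+1}$ pixels, independent of $g$, with the following property. If the inputs $1\pm g$ give equal values on $\mathcal S'$, then for every $g'$ vanishing on $Q_{3\rho}$ the outputs for $1\pm g+g'$ agree at all nodes outside $Q_{2\rho}$.*

*Proof.* Call an edge *fine* if $j(e)>J$ and *coarse* otherwise. Let $\rho_t$ be $\rho$ plus the sum of $r_e2^{-j(e)}$ over all fine edges ending in $z_1,\dots,z_t$. Since $\sum_{j>J}w_j2^{-j}\le\rho$, we have $\rho_t\le2\rho$.

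(1) For every coarse edge $e:s\to t$, put into $\mathcal S$ the pixels $x$ of $z_s$ with

$$\rho_t-r_e2^{-j(e)}<|x-x_0|\le\rho_t.$$

We claim that $z_t$ takes the same values outside $Q_{\rho_t}$ for both inputs. A pixel there reads, through a fine edge from $z_s$, only pixels outside $Q_{\rho_s}$. Through a coarse edge it reads only such pixels and members of $\mathcal S$. The claim follows by induction on $t$.

The grid $\Omega_j$ has distance $2^{-j}/3$ from $x_0$. Hence an edge with $j(e)=j$ contributes nothing unless $6\rho2^j\ge1$. In that case it contributes at most $C(r_e+1)(\rho2^j)^{d-1}$ pixels. As $d\ge2$,

$$|\mathcal S|\le C\sum_{j\le J}w_j\big(W_J2^{j-J}\big)^{d-1}\le CW_J^d.$$

(2) Let $Z$ be the set of channels read by strided edges from level $J+1$ to level $J$. Then $|Z|\le w_{J+1}\le2W_J$. Let $\mathcal S'$ consist of their pixels in $Q_{2\rho}$, so that $|\mathcal S'|\le CW_J^{d+1}$.

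No path into $Z$ contains a transposed edge, so all edges on such paths are fine. A pixel of $Z$ therefore depends only on the input within distance $\rho$. Thus the pixels in $\mathcal S'$ do not depend on $g'$, and the other pixels of $Z$ do not depend on $g$.

Consequently the channels in $Z$ agree everywhere for the inputs $1\pm g+g'$. By induction, so do all channels on levels at most $J$. Every edge into a higher level is fine, so the remaining channels agree outside $Q_{\rho_t}$. ∎

### A.3 Coefficients that are visible from a distance

Here $f\equiv1$. A *sphere of rank $m$* is the unit sphere of some norm on an $m$-dimensional space.

**Lemma 9.** *There are $\rho_0,c_0,\gamma>0$ such that the following holds for $\rho\le\rho_0$ and $n=\lfloor c_0\log(1/\rho)\rfloor$. There is a space $X_\rho\subset C_c^\infty(D)$ of dimension at most $Cn^d$ containing spheres $\Sigma$ and $\Sigma'$ of ranks at least $cn^{d-1}$ and $n^d$. Their elements are supported in $Q_\rho$ and have $C^k$ norm at most $\rho^{1/2}$. Moreover,*

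$$\|u(1+g+g')-u(1-g+g')\|_{L^2(D\setminus Q_{3\rho})}\ge\rho^\gamma \tag{6}$$

1. *for every $g\in\Sigma$, with $g'=0$;*
2. *for every $g\in\Sigma'$, with some $g'\in X_\rho$ that vanishes on $Q_{3\rho}$ and has $\|g'\|_{C^k}\le\rho^{1/2}$.*

*Proof.* Let $u_0=u(1)$ and $\mathbf p=\nabla u_0(x_0)$. The function $u_0(2/3-x_1,x_2,\dots,x_d)-u_0(x)$ is harmonic and positive in $D\cap\{x_1<1/3\}$, and it vanishes at $x_1=1/3$. By Hopf's lemma and symmetry, $\mathbf p$ is a positive multiple of $(1,\dots,1)$. On $Q_{5\rho}$ we have $\nabla u_0=\mathbf p+O(\rho)$.

Write $x=x_0+\rho\xi$ and $\|F\|_\rho^2=\rho^{-d}\int_D|F|^2$. Functions defined in terms of $\xi$ are differentiated in $\xi$ unless indicated otherwise. Fix smooth cut-offs $\psi,\chi,\chi'$ with values in $[0,1]$. They equal one for $|\xi|\le\frac12,3,4$ and are supported in $|\xi|<1,4,5$, respectively. We choose $c_0$ last, so small that each factor $C^n$ below is at most $\rho^{-1/4}$.

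*A sufficient condition.* Let $g=\tau\varphi(\xi)$, where $\tau=\rho^{k+2}$ and $\varphi$ is supported in $|\xi|<1$. Let $P(\xi)$ be harmonic. Assume that $\|\varphi\|_{C^k}$ and $\|P\|_{C^1([-5,5]^d)}$ are at most $C^n$. Then $\|g\|_{C^k}\le\rho^{1/2}$. Let $g'$ be supported in $Q_{5\rho}$, vanish on $Q_{4\rho}$ and satisfy $|g'|\le1/4$. Set

$$u_\pm=u(1\pm g+g'),\qquad I(g')=\int\varphi\,\nabla_xu(1+g')\cdot\nabla P\,d\xi.$$

Testing the equations for $u_\pm$ with $\chi P$, subtracting and integrating by parts gives

$$\int(u_+-u_-)\,\Delta(\chi P)\,d\xi=\tau\rho\int\varphi\,\nabla_x(u_++u_-)\cdot\nabla P\,d\xi. \tag{7}$$

If $\kappa$ and $\kappa+b$ are at least $1/2$, the energy estimate gives $\|\nabla u(\kappa+b)-\nabla u(\kappa)\|_\rho\le2\|b\nabla u(\kappa)\|_\rho$. We apply it first with $b=g'$ and then with $b=\pm g$. It shows that the right-hand side of (7) is $\tau\rho\,(2I(g')+O(C^n\tau))$.

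Since $\Delta(\chi P)$ vanishes for $|\xi|\le3$, the left-hand side is at most $C^n\rho^{-d/2}\|u_+-u_-\|_{L^2(D\setminus Q_{3\rho})}$ in modulus. Hence (6) holds with $\gamma=2k+d+5$ whenever

$$|I(g')|\ge\rho^{k+3/2}. \tag{8}$$

(1) Consider the harmonic polynomials $P$ of degree at most $n$ that are odd under reflection in $\mathbf p^\perp$. Their normal derivative on $\mathbf p^\perp$ can be any polynomial of degree less than $n$. They therefore form a space of dimension at least $cn^{d-1}$.

Take $\varphi=\psi\,\mathbf p\cdot\nabla P$, normalized by $\int\psi(\mathbf p\cdot\nabla P)^2=1$. Expanding in Legendre polynomials on $[-\frac12,\frac12]^d$ bounds $\mathbf p\cdot\nabla P$ by $C^n$ in the $C^k$ norm on any fixed cube. Integrating from $\mathbf p^\perp$ bounds $P$. Finally $I(0)=1+O(C^n\rho)$, which gives (8).

(2) Take $\varphi=\psi\Theta$, where

$$\Theta=\sum_{\nu\in2\pi\{1,\dots,n\}^d}\theta_\nu\cos(\nu\cdot\xi),\qquad\int\psi\Theta^2=1.$$

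Orthogonality on $[-\frac12,\frac12]^d$ gives $\sum\theta_\nu^2\le2$. As $\sum\theta_\nu\int\varphi\cos(\nu\cdot\xi)=1$, some $\nu$ satisfies $|\int\varphi e^{\mathrm i\nu\cdot\xi}|\ge(2n^d)^{-1/2}$.

For each $\nu$ fix $\nu^\perp\perp\nu$ of the same Euclidean length, and put $\zeta_\pm=(\mathrm i\nu\pm\nu^\perp)/2$. The functions $e^{\zeta_\pm\cdot\xi}$ are harmonic, and

$$\nabla e^{\zeta_+\cdot\xi}\cdot\nabla\big(\mathbf p\cdot\nabla e^{\zeta_-\cdot\xi}\big)=-\tfrac12|\nu|_2^2\,(\mathbf p\cdot\zeta_-)\,e^{\mathrm i\nu\cdot\xi},\qquad|\mathbf p\cdot\zeta_-|\ge\tfrac12\mathbf p\cdot\nu\ge c.$$

So there are a real or imaginary part $P$ of $e^{\zeta_+\cdot\xi}$ and a real or imaginary part $R$ of $e^{\zeta_-\cdot\xi}$ with

$$\Big|\int\varphi\,\nabla P\cdot\nabla(\mathbf p\cdot\nabla R)\,d\xi\Big|\ge cn^{-d/2}.$$

With $\tau'=\rho^{k+1}$ define

$$g'=-\tau'\Delta(\chi'R),\qquad\tilde w=\tau'\rho\,\mathbf p\cdot\nabla(\chi'R).$$

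Then $g'$ vanishes on $Q_{4\rho}$, $\|g'\|_{C^k}\le C^n\rho$, and $-\Delta_x\tilde w=\operatorname{div}_x(g'\mathbf p)$. The remainder $w=u(1+g')-u_0-\tilde w\in V$ solves

$$-\operatorname{div}_x\big((1+g')\nabla_xw\big)=\operatorname{div}_x\big(g'(\nabla_xu_0-\mathbf p+\nabla_x\tilde w)\big).$$

Hence $\|\nabla_xw\|_\rho\le C^n\tau'\rho$, and

$$|I(g')-I(0)|\ge\tau'(cn^{-d/2}-C^n\rho)\ge2\rho^{k+3/2}.$$

Thus (8) holds for $g'$ or for $0$. At most $2n^d$ nonzero functions $g'$ occur. Let $X_\rho$ be spanned by these and the two spheres. ∎

### A.4 CNNs: basic operations

An *arithmetic network* is defined like a multilevel CNN with radii at most one, except that every channel is affine or is the pointwise product of two earlier channels on its level. Its *size* is the number of channels and edges.

As in HGE, products can be replaced by activations. If $\varrho$ is $C^3$ near $t_0$ and $\varrho''(t_0)\neq0$, then

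$$ab=\lim_{\tau\to0}\frac{\varrho(t_0+\tau a+\tau b)-\varrho(t_0+\tau a)-\varrho(t_0+\tau b)+\varrho(t_0)}{\tau^2\varrho''(t_0)} \tag{9}$$

locally uniformly. Hence an arithmetic network of size $M$ is a locally uniform limit of multilevel CNNs with $O(M)$ weights.

*Periodic grids.* We may work on $\mathbb T_\ell=(2^{-\ell}\mathbb Z/2\mathbb Z)^d$ with periodic convolutions, at the cost of a constant factor. Represent a channel $z$ by the $2^d$ channels $z^\sigma(x)=z(\sigma_1x_1,\dots,\sigma_dx_d)$ on $\Omega_\ell$, where $\sigma\in\{\pm1\}^d$. Pointwise operations, subsampling and insertion of zeros act on each $z^\sigma$ separately.

A shift by one pixel in direction $i$ reads $z^\sigma(x+\sigma_i2^{-\ell}\mathbf e_i)$ if this point is in $\overline D$. Otherwise it reads $z^{\sigma'}(x-\sigma_i2^{-\ell}\mathbf e_i)$, where $\sigma'$ has the $i$-th sign reversed. The indicator of the second case is one minus a zero-padded shift of the constant channel $1$. Every convolution is a combination of these operations.

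*Addresses.* A point $x=\sum_{i=0}^\ell2^{-i}a_i$ of $\mathbb T_\ell$ has the *address* $(a_0,\dots,a_\ell)$, with *digits* $a_i\in\{0,1\}^d$. The following operations have the stated size.

- Appending a digit, by copying or by filling with zeros, has size $O(1)$. So does deleting the last digit by subsampling, summing or multiplying.
- Generating a bit of the $r$-th last digit as a channel has size $O(r)$. Start from a constant channel $r$ levels coarser, apply one transposed convolution, and copy $r-1$ times.
- Exchanging the $r$-th last digit with its predecessor has size $O(2^r)$. In each coordinate, the pixels whose two bits differ are selected by masks and shifted by $\pm2^{r-1}$ pixels.

*Explicit arrays.* We write poly for a bound $L^{O(1)}$ and polylog for $(\log L)^{O(1)}$, and we take $L$ large. An *index* is an integer variable of poly modulus.

A *formula* is an expression of bounded length, built by addition, multiplication, and sums and products over an index. Its atoms are real constants and integer functions of the indices that have poly modulus and Boolean circuits of polylog size. An array is *explicit* if its entries are bounded by $\exp(\mathrm{poly})$ and, for every fixed $q$, it is within $\exp(-L^q)$ of a formula. The real constants and circuits may depend on $L$ and on the level, but the implied bounds may not.

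**Lemma 10.**

1. *A formula whose free indices are encoded in the last $O(\log L)$ digits can be generated as a channel with polylog size, using $O(\log L)$ additional levels.*
2. *Explicit arrays are closed under the operations that build formulas, and under powers with nonnegative integer atoms as exponents. Factorials of nonnegative integer atoms and their reciprocals are explicit. So are $\exp$, $\sin$ and $\cos$ of explicit arrays with poly-bounded entries.*

*Proof.* (1) The index bits are available as channels. Boolean gates are polynomials in bits, and an integer is a linear combination of its bits. For a sum or product over an index, append $O(\log L)$ digits encoding it and generate the inner formula. Replace values outside the range by $0$ or $1$. Then delete the new digits by summing or multiplying. Induction on the length completes the proof.

(2) Each of these operations amplifies errors by at most $\exp(\mathrm{poly})$. We have $a^q=\prod_{i\ge1}(1+\mathbf 1_{i\le q}(a-1))$. For $1\le q\le K=\mathrm{poly}$ we have $1/q=K^{-1}\sum_{i\ge0}(1-q/K)^i$. Factorials and their reciprocals are products of such terms. The geometric series and the Taylor series reach any accuracy $\exp(-\mathrm{poly})$ with poly many terms. ∎

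A channel on level $\ell+k$ can be read as a family of vectors $v_B$, $B\in\mathbb T_\ell$, indexed by the last $k$ digits. We call it a *field of width $2^k$ on level $\ell$*. The vectors have $2^{kd}$ entries. The next lemma shows that matrices can be applied at a cost proportional to the width alone.

**Lemma 11.** *Let $k,k'=O(\log L)$.*

1. *The following operations on fields of width $2^k$ have size $O(2^k)$: shifting $B$ by a bounded offset, masking by the last digit of $B$, copying to the children of $B$, and summing over children.*
2. *Let $K$ be an explicit $2^{k'd}\times2^{kd}$ matrix and let $q$ be fixed. For some $\tilde K$ within $\exp(-L^q)$ of $K$, the map $(v_B)\mapsto(\tilde Kv_B)$ has size $O(2^k+2^{k'})+\mathrm{polylog}$.*

*Proof.* (1) The shift is by $O(2^k)$ pixels, and the mask has size $O(k)$. Moving a digit past the last $k$ digits has size $O(\sum_{r\le k}2^r)=O(2^k)$. Combining this with appending or summing out a digit gives the last two operations.

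(2) By padding with zeros and subsampling we may assume $k=k'$. The entry $v_B[j]$ has address $(B,j_1,\dots,j_k)$. For $r=1,\dots,k$, append a digit $i_r$ by copying and move it directly in front of $j_r$. Step $r$ has size $O(2^{k-r})$, so the total is $O(2^k)$. Now $v_B[j]$ is stored at all addresses $(B,i_1,j_1,\dots,i_k,j_k)$.

Generate $\tilde K_{ij}$ at these addresses by Lemma 10 and multiply. For $r=k,\dots,1$, move $j_r$ past $i_{r+1},\dots,i_k$ and sum it out. This again has total size $O(2^k)$. ∎

### A.5 Approximating isolated multipole building blocks

**Lemma 12.** *For $z^0\in\mathbb Z^d$, the array $i\mapsto G(z^0+i)$, with $i$ a vector of indices, is explicit uniformly in $z^0$.*

*Proof.* By periodicity let $|z^0|\le N$. Let $p=\mathrm{poly}$ be any power of two that exceeds $128$, $L^2$ and the range of $i$. For large $L$ we have $p\le N/2$. We approximate the array to within $e^{-p}$.

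We start from an exponential sum for $1/\lambda$ (cf. Braess and Hackbusch, 2005). Put $\sigma=(\ln4)/p$ and $t_m=e^{m\sigma}$. Poisson summation and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$ give, for $\lambda>0$,

$$\sigma\sum_{m\in\mathbb Z}t_me^{-\lambda t_m}=\lambda^{-1}\sum_{j\in\mathbb Z}\Gamma(1+2\pi\mathrm ij/\sigma)\lambda^{-2\pi\mathrm ij/\sigma}=\lambda^{-1}\big(1+O(e^{-2p})\big).$$

For $\lambda\ge4/N^2$, keeping only the $O(p^2)$ terms with $e^{-2p}\le t_m\le pN^2$ costs $O(N^2e^{-2p})$. Therefore

$$G(z)=\sigma\sum_mt_m\Big(\prod_{j=1}^dq_{t_m}^{2N}(z_j)-(2N)^{-d}\Big)+O(N^2e^{-2p}), \tag{10}$$

where

$$q_t^K(z)=\frac1K\sum_{-K/2<k\le K/2}e^{-4t\sin^2(\pi k/K)}\cos\frac{2\pi kz}K. \tag{11}$$

It remains to approximate each factor in (10) to within $O(e^{-2p})$ by an explicit array. This suffices because $\sigma\sum_mt_m=O(pN^2)$. From now on $z^0$ and $i$ denote single coordinates.

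The number $q_t^K(z)$ is the probability that $X_t\equiv z\pmod K$, where $X_t$ is the random walk that jumps to each neighbour at rate one. Since $\mathbb Ee^{\pm X_t/\sqrt{1+t}}\le e^2$, we have $\mathbb P(|X_t|\ge2p\sqrt{1+t})\le Ce^{-2p}$. Let

$$N_m=\min\big\{2N,\ 16p\,2^{\lceil\max(m,0)/p\rceil}\big\}.$$

This number divides $2N$, and $|i|\le N_m/4$. If $N_m<2N$, then $N_m/4\ge2p\sqrt{1+t_m}$. The tail bound gives

$$q_{t_m}^{2N}(z^0+i)=\mathbf 1_{|z^0|\le N_m/2}\;q_{t_m}^{N_m}(z^0+i)+O(e^{-2p}).$$

For $N_m=2N$ this identity is exact.

Terms with $|k|>p^2$ occur in (11) only if $N_m>2p^2$. In that case $\sqrt{t_m}\ge N_m/(32p)$, so $4t_m\sin^2(\pi k/N_m)\ge p^2/64\ge2p$. We may drop these terms.

The condition $|z^0|\le N_m/2$ is a threshold on $m$. It and the range of $k$ are decided by circuits of polylog size. When the condition holds, $|z^0+i|\le N_m$. We also have $t_m\le pN_m^2$. Hence all remaining arguments of $\exp$, $\sin$ and $\cos$ are poly-bounded, and Lemma 10 applies. ∎

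The next lemma is a discrete Cauchy estimate in the spirit of Guadie and Malinnikova (2014).

**Lemma 13.** *There is an integer $\eta=\eta(d)$ with the following property. Let $3\le n\le b$, and let $bm\in b\mathbb Z^d$ have distance at least $(\eta+1)b$ from $2N\mathbb Z^d$. Put $u=G(bm+\cdot)$. Then $P=\sum_{|\mu|_1<n}c_\mu(u)\phi_\mu$ belongs to $\mathcal H$, and $|u(z)-P(z)|\le C2^{-n}N^2$ for $|z|\le b$.*

*Proof.* On $|z|\le\eta b$, the function $\Delta_{\mathbb Z}u$ is constant. By (4), $\Delta_{\mathbb Z}P=\sum_{|\mu|_1<n-2}c_\mu(\Delta_{\mathbb Z}u)\phi_\mu$, so $P\in\mathcal H$.

We use the following gradient estimate (Lawler and Limic, 2010, Theorem 6.3.8). If $v$ is lattice harmonic within distance $r\ge1$ of $z$ and $|v|\le U$ within distance $r+1$, then $|v(z+\mathbf e_i)-v(z)|\le CU/r$.

The function $u-(2N)^{-d}z_1^2/2$ is harmonic on $|z|\le\eta b$ and bounded by $2N^2$. It has the same differences of order at least three as $u$. Let $\eta\ge16d$ and $3\le j=|\mu|_1\le2db$. Applying the gradient estimate $j$ times with $r=\lfloor\eta b/(2j)\rfloor$ gives

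$$|c_\mu(u)|\le2N^2\big(Cj/(\eta b)\big)^j,$$

with $C$ independent of $\eta$.

For lattice points $|z|\le b$, we have $\phi_\mu(z)=0$ if some $\mu_i>2b$, and $|\phi_\mu(z)|\le(2b)^j/\mu!$ otherwise. Since $\sum_{|\mu|_1=j}1/\mu!=d^j/j!\le(ed/j)^j$, it follows that $|u-P|\le2N^2\sum_{j\ge n}(C/\eta)^j$. Choose $\eta\ge2C$. ∎

Let $S$ denote the operator $A_L$ for $\kappa\equiv1$. On a Kuhn simplex, each partial derivative is a difference quotient along one edge. Every axis-parallel mesh edge $E$ not contained in $\partial D$ lies in $d!$ simplices. Hence

$$\langle A_Lv,\varphi\rangle=h^{d-2}\sum_E\kappa_E\,\partial_Ev\,\partial_E\varphi, \tag{12}$$

where $\partial_E$ is the difference along $E$ and $\kappa_E$ is the mean of $\kappa_L$ over those simplices. In particular, $S=-h^{d-2}\Delta_{\mathbb Z}$, and $A_L$ is applied by an arithmetic network of size $O(1)$.

**Theorem 14 (Poisson solver).** *There is an arithmetic network of size $O(L^{2-1/d})$ that computes a linear map $B_0$ with $\|B_0r-S^{-1}r\|_V\le h\|r\|_{V_L'}$.*

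*Proof.* For bounded $L$, finitely many Richardson steps suffice, so let $L$ be large. Extend the vector $r$ to $(\mathbb Z/2N)^d$ as an odd function of each coordinate. This means $r^\sigma=\sigma_1\cdots\sigma_d\,r$. Then $S^{-1}r=h^{2-d}\,G*r$ on $\Omega_L$.

All norms involved differ from the maximum norm by factors $N^{O(1)}$. It therefore suffices to compute $G*r$ with error $N^{-C_0}\max|r|$, for a suitable constant $C_0$. Let $n$ be a power of two with $C_1L\le n<2C_1L$, where $C_1$ is large.

*Boxes.* On level $\ell$, the boxes are $bB+\{0,\dots,b-1\}^d$, where $b=2^{L-\ell}$ and $B\in(\mathbb Z/2^{\ell+1})^d$. Boxes with $b=n$ are *leaves*. Two boxes on one level are *near* if the periodic distance of their labels is at most $\eta$. They *interact* if they are not near but their parents are.

Near boxes have near parents, and all boxes on level $0$ are near. So every pair of lattice points lies either in near leaves or in exactly one interacting pair of boxes with $b\ge n$. Whether $B$ and $B-m$ interact depends only on $m$ and the last digit of $B$. Interacting offsets have representatives with $|m|\le2\eta+1$, and we use one for each residue class.

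*Matrices.* For an interacting offset $m$, take $P$ from Lemma 13. The function $P(x-y)$ lies in $\mathcal H$ in each variable. Hence

$$P(x-y)=\sum_{\mu,\nu}H_\mu(x)K^m_{\mu\nu}H_\nu(y),\qquad K^m_{\mu\nu}=c_\mu^xc_\nu^yP(x-y).$$

Similarly, for $a\in\{0,1\}^d$,

$$H_\nu(ba+y)=\sum_\mu T^a_{\nu\mu}H_\mu(y),\qquad T^a_{\nu\mu}=c_\mu\big(H_\nu(ba+\cdot)\big).$$

The functionals $c_\mu$ are sums of point values with products of binomial coefficients as weights. The polynomials are given by (5). By Lemmas 10 and 12, the matrices $K^m$ and $T^a$ are explicit. So are $(H_\nu(y))$ and $(G(nm+x-y))$, where $x,y$ range over a leaf.

*Algorithm.* Carry out the following steps.

1. On the leaves, compute the moments $\mathbf m_B[\nu]=\sum_yH_\nu(y)\,r(nB+y)$.
2. From fine to coarse, compute $\mathbf m_B=\sum_aT^a\mathbf m_{2B+a}$.
3. From coarse to fine, starting with zero on level $0$, compute for $B=2B'+a$
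$$\mathbf l_B=(T^a)^\top\mathbf l_{B'}+\sum_{m:\ B,\,B-m\text{ interact}}K^m\mathbf m_{B-m}.$$
4. At the point $nB+x$, output $\sum_\mu H_\mu(x)\mathbf l_B[\mu]$ plus the exact contributions of the near leaves.

The translations in steps 2 and 3 are exact. The result is thus $G*r$ with each kernel value changed by at most $C2^{-n}N^2$. This is accurate enough for large $C_1$.

The output is a sum of $\exp(\mathrm{poly})$ terms. Each is an entry of $r$ times $O(L)$ matrix entries of modulus at most $\exp(\mathrm{poly})$. Replacing the matrices by those of Lemma 11, with $q$ large, therefore preserves the accuracy.

*Size.* A basis index of $\mathcal H$ is encoded by $(d-1)\log_2n+2$ bits, and unused entries are set to zero. So $\mathbf m$ and $\mathbf l$ are fields of width $O(n^{1-1/d})$. By Lemma 11, steps 2 and 3 have size $O(n^{1-1/d})+\mathrm{polylog}$ per level. Steps 1 and 4 use fields of width $n$ and have size $O(n)$. The total is $O(L^{2-1/d})$. ∎

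### A.6 Putting it all together

**Proof of Theorem 3.** For each power of two $\rho\le\rho_0$, choose a basis of $X_\rho$ consisting of $C^k$ unit vectors whose coordinate functionals have norm one (Auerbach's lemma). Multiply it by $2\rho^{1/2}$, and let $(a_i)$ list all these functions. After decreasing $\rho_0$,

$$\sum_i\|a_i\|_{C^k}\le C\sum_\rho\rho^{1/2}\log^d(1/\rho)\le\tfrac12.$$

All coefficients $1\pm g+g'$ of Lemma 9 belong to the resulting family, and (2) applies to them.

Let $J_0$ be a large constant and $J_0\le J\le\lambda/(2\gamma)$. Note that $J<L$. We claim that $W_J\ge cJ^{1-1/d}$. We may assume $W_J\le2^{J/2}$, since the claim is otherwise clear. The radius in Lemma 8 then satisfies

$$h\le2^{-J}\le\rho\le2^{1-J/2}\le\rho_0.$$

Hence $n\ge cJ$ in Lemma 9.

The values on $\mathcal S$ depend continuously on $g\in\Sigma$. Suppose $|\mathcal S|$ is less than the rank of $\Sigma$. By the Borsuk–Ulam theorem, some pair $\pm g$ gives equal values on $\mathcal S$. By Lemma 8 and $h\le\rho$, the two output functions agree outside $Q_{3\rho}$. Now (6), (2) and the assumed accuracy give

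$$2^{-\lambda/2}\le\rho^\gamma\le C(\varepsilon+h)=C2^{-\lambda},$$

which is false for large $\lambda$. Therefore $CW_J^d\ge|\mathcal S|\ge cJ^{d-1}$, and the claim follows. Summing over $J$ yields

$$c\lambda^{2-1/d}\le\sum_JW_J\le\lambda+3M(\Psi).$$

This proves the first assertion.

For a single UNet, apply the Borsuk–Ulam theorem to $\mathcal S'$ and $\Sigma'$. For the resulting $g$, choose $g'$ by Lemma 9. The same argument gives $CW_J^{d+1}\ge cJ^d$, and summation proves the second assertion. ∎

**Proof of Theorem 4.** Let $T(L)$ be the least size of an arithmetic network that maps $(\boldsymbol\kappa,r)$ to $B_Lr$, linearly in $r$, with

$$\|v-B_LA_Lv\|_V\le2^{-L}\|v\|_V\qquad(v\in V_L,\ \kappa\in\mathcal K(\alpha,\Lambda)).$$

Richardson iteration shows that $T(L)<\infty$. We derive a recursion for $T$.

*A two-grid step.* Fix $\theta\in(0,1/2)$, to be chosen below. Set

$$\ell=\lceil\theta L\rceil,\qquad H=2^{-\ell},\qquad\delta=2^{-\lceil\alpha\ell/2\rceil}.$$

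Subsample $\boldsymbol\kappa$ to the grid of width $\delta$ and compute $1/\kappa$ there to accuracy $\delta$ by a geometric series. Let $\omega$ be the piecewise linear interpolant of the result. Its values on $\Omega_L$ are computed with size $O(L)$. It is bounded, has Lipschitz constant at most $C/\delta$, and satisfies $|1-\omega\kappa_E|\le C\delta^\alpha$ on each mesh edge $E$.

For $r=A_Lv$ define

$$v'=B_0(\omega r),\qquad v''=v'+B_\ell\big((r-A_Lv')|_{V_\ell}\big),$$

where $\omega r$ is the nodewise product. Restriction and prolongation are chains of convolutions and boundary masks. By Theorem 14, this step has size at most $CL^{2-1/d}+T(\ell)$.

*Contraction.* For $E=(x,x')$ we have $\partial_E(\omega\varphi)=\omega(x')\partial_E\varphi+\varphi(x)\partial_E\omega$. By (12) and the Cauchy–Schwarz inequality,

$$|\langle Sv-\omega r,\varphi\rangle|\le C\|v\|_V\big(\delta^\alpha\|\varphi\|_V+\delta^{-1}\|\varphi\|_{L^2}\big)\qquad(\varphi\in V_L).$$

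In particular $\|\omega r\|_{V_L'}\le C\delta^{-1}\|v\|_V$. The error $w=v-v'$ therefore satisfies

$$\Big|\int\nabla w\cdot\nabla\varphi\Big|\le C\|v\|_V\big((\delta^\alpha+h/\delta)\|\varphi\|_V+\delta^{-1}\|\varphi\|_{L^2}\big).$$

Taking $\varphi=w$ gives $\|w\|_V\le C\delta^{-1}\|v\|_V$. Taking $\varphi=w-R_\ell w$ and using (3) gives

$$\|w-R_\ell w\|_V\le C(\delta^\alpha+H/\delta)\|v\|_V.$$

Let $w^*\in V_\ell$ be the Galerkin projection of $w$ for the coefficient $\kappa_L$. By Céa's lemma, $w-w^*$ obeys the same bound. Since $\|\kappa_L-\kappa_\ell\|_\infty\le CH^\alpha$, the function $A_\ell^{-1}(A_Lw|_{V_\ell})$ differs from $w^*$ by at most $CH^\alpha\|w\|_V$. Replacing $A_\ell^{-1}$ by $B_\ell$ adds at most $CH\|w\|_V$. Altogether, for large $L$,

$$\|v-v''\|_V\le C(\delta^\alpha+H^\alpha/\delta)\|v\|_V\le CH^{\alpha^2/2}\|v\|_V\le h^{\alpha^2\theta/4}\|v\|_V.$$

*Recursion.* Applying the step $m=\lceil4/(\alpha^2\theta)\rceil$ times to the current residual reduces the error by the factor $h$. Hence, for large $L$,

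$$T(L)\le m\big(CL^{2-1/d}+T(\lceil\theta L\rceil)\big).$$

Since $2-1/d>1$, we can fix $\theta$ so small that $m(2\theta)^{2-1/d}\le1/2$. Induction on $L$ gives $T(L)\le CL^{2-1/d}$. In the networks built by this recursion, levels above $L$ occur only through Lemmas 10 and 11, which add $O(\log L)$ levels.

Finally, $\|v_L(\kappa)\|_V\le\Lambda$ for $\|f\|_*\le1$. A bounded number of residual corrections with $B_L$ therefore gives error at most $h^s/2$. The inputs range over a bounded set, so replacing all products by (9), with $\tau$ small, adds at most $h^s/2$. The number of weights remains $O(L^{2-1/d})$. ∎
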